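\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\title{Entanglement cost of quantum channels and the failure of the strong converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the strong converse threshold for simulating a finite-dimensional quantum channel $\cN$ with entanglement and free classical communication, and shows that it can lie below the channel's entanglement cost. The threshold is $E_*(\cN)$, the largest entanglement cost of a state produced by one use of $\cN$. It is the same for the parallel simulations of Berta \textit{et al.} and the sequential simulations of Wilde. Below $E_*(\cN)$ the error tends to one exponentially fast, as a direct consequence of the recent strong converse for states. At every rate above $E_*(\cN)$, we construct a sequential simulation whose error against all adaptive discriminators stays bounded away from one. We then start from two states on which the entanglement cost is not additive, recently shown to exist, and construct channels whose entanglement cost exceeds $E_*$ by an amount proportional to the number of qubits on which they act. Thus the strong converse fails for both the parallel and the sequential entanglement cost of channels, although it holds for every finite-dimensional state.
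\end{abstract}

\maketitle

\section{Introduction}

The entanglement cost $E_C(\omega)$ of a bipartite state is the least rate of ebits from which local operations and classical communication (LOCC) can prepare many copies of $\omega$ with vanishing error \cite{BDSW96,HHT01}. This rate was recently shown to be a sharp threshold: at any smaller rate, the error tends to one \cite{SC1,SC2,SC3}. Such a statement is called a strong converse. It means that tolerating a fixed error does not lower the rate.

For a channel $\cN$, two entanglement costs are in use. Berta, Brand\~ao, Christandl, and Wehner \cite{BBCW13} studied the parallel cost $E_C^{(p)}(\cN)$, for which the simulator receives all inputs together. They expressed it as a regularized entanglement of formation. Wilde \cite{Wil18} introduced the sequential cost $E_C(\cN)$. Here each output is due before the next input arrives, and the simulation must withstand an adaptive discriminator \cite{GW07,CDP08}.

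A simulator for $\cN$ can prepare any state that $\cN$ can produce. Hence
\begin{equation}
E_*(\cN)\leq E_C^{(p)}(\cN)\leq E_C(\cN),
\label{eq:chain}
\end{equation}
where
\begin{equation}
E_*(\cN)\equiv\sup_{\psi_{A'A}}E_C\big(\cN_{A\to B}(\psi_{A'A})\big)
\end{equation}
and the supremum is over pure inputs to a single use. The exact formulas of \cite{Wil18}, including the one for resource-seizable channels, come from matching this lower bound with a teleportation protocol. Further exact results for qubit channels are in \cite{Fang26,QQ26}. These results raise two questions. Is the cost of a channel always the cost of its most expensive output state? Does the strong converse extend from states to channels?

This paper shows that, in finite dimensions, the two questions are equivalent and that the answer is no.

First, $E_*(\cN)$ is the strong converse threshold of every such channel, in both models (Theorem~\ref{thm:threshold} in Section~\ref{sec:general}). The new part is achievability: at any rate above $E_*(\cN)$, a sequential simulation succeeds with a probability that does not decay with the number of uses. The proof reduces sequential simulation to the preparation of one state, the image under $\cN^{\otimes m}$ of the de Finetti state of \cite{CKR09}. A de Finetti reduction for sequential simulation was asked for in \cite{Wil18}. The one given here applies at constant success probability.

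Second, the first inequality in \eqref{eq:chain} can be strict, by an amount linear in the number of input and output qubits (Theorem~\ref{thm:failure} in Section~\ref{sec:example}). For the channels we construct, there is an interval of rates on which the optimal error stays away from both zero and one. The construction uses the non-additivity of the entanglement cost of states \cite{SC2,NA26} as a black box.

Section~\ref{sec:notions} fixes definitions and states the results that we quote. Section~\ref{sec:concl} lists some open questions.

\section{Channel simulation with nonvanishing error}
\label{sec:notions}

All systems are finite dimensional, logarithms are to base two, and the trace distance is $\frac12\Vert\cdot\Vert_1$. We write $H$ for the von Neumann entropy and $E_F$ for the entanglement of formation. Recall that $E_C(\omega)=\inf_k\frac1kE_F(\omega^{\otimes k})$ \cite{HHT01}.

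\subsection{Parallel and sequential codes}

An $(n,M,\varepsilon)$ \emph{parallel code} for $\cN_{A\to B}$ is an LOCC protocol that uses a maximally entangled state of Schmidt rank $M$ to implement a channel $\widetilde{\cN}$ with $\frac12\Vert\widetilde{\cN}-\cN^{\otimes n}\Vert_\Diamond\leq\varepsilon$ \cite{BBCW13}.

An $(n,M,\varepsilon)$ \emph{sequential code} starts from the same state and consists of $n$ LOCC channels with memory \cite{Wil18}. The $i$th channel takes $A_i$ on Alice's side and returns $B_i$ on Bob's side. A discriminator has a quantum memory and may prepare each input from all earlier outputs. For every discriminator, its final state must be within trace distance $\varepsilon$ of the one obtained from $n$ calls to $\cN$.

Let $\varepsilon_n^{(p)}(R)$ and $\varepsilon_n(R)$ be the infima of the errors of parallel and sequential codes with $M\leq2^{nR}$. Then $\varepsilon_n^{(p)}(R)\leq\varepsilon_n(R)$, and
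\begin{align}
E_C^{(p)}(\cN)&=\inf\{R:\varepsilon_n^{(p)}(R)\to0\},\\
E_C(\cN)&=\inf\{R:\varepsilon_n(R)\to0\}.
\end{align}
One of these costs has the \emph{strong converse property} if the corresponding error tends to one at every smaller rate.

As an auxiliary device, we also consider channels $A\to LB$ whose extra output $L$ is returned on Alice's side. The definitions are unchanged, and the discriminator receives both outputs.

All lower bounds below allow two-way classical communication. All simulations use only communication from Alice to Bob.

\subsection{Results used in the proofs}

We quote two recent theorems about states.

\emph{Strong converse for states} (\cite[Theorem~8]{SC1}; see also \cite{SC2,SC3}). If $R<E_C(\omega)$, then there are $a,\gamma>0$ with the following property. Every state prepared by LOCC from a maximally entangled state of Schmidt rank at most $2^{nR}$ has fidelity at most $ae^{-\gamma n}$ with $\omega^{\otimes n}$.

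\emph{Non-additivity} \cite{SC2,NA26}. There are bipartite states $\alpha$ and $\beta$ such that
\begin{equation}
E_C(\alpha\otimes\beta)<E_C(\alpha)+E_C(\beta).
\label{eq:NA}
\end{equation}

We also use the following standard compression step.

\begin{lemma}
\label{lem:compress}
Suppose that Alice holds a classical variable $x$ and a system $B$, possibly entangled with other systems. Let $\Pi_x$ be projections on $B$ of rank at most $M$, and suppose that the test $\Pi_x$ fails with overall probability at most $\delta$. Then a maximally entangled state of Schmidt rank $M$ suffices to move $B$ to Bob, changing the global state by at most $2\sqrt{\delta}$ in trace distance.
\end{lemma}

\begin{proof}
Alice performs the test, announces $x$, and teleports the range of $\Pi_x$. The bound follows from the gentle measurement lemma \cite{Win99}.
\end{proof}

\section{The strong converse threshold of an arbitrary channel}
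\label{sec:general}

\subsection{Sequential simulation from the de Finetti state}

Let $d=|A|$, and let $d\rho$ be the distribution of the marginal of a Haar-random pure state on $\mathbb{C}^d\otimes\mathbb{C}^d$. The de Finetti state of \cite{CKR09} is
\begin{equation}
\zeta_k\equiv\int\rho^{\otimes k}\,d\rho=\frac{Z_k}{d^2(d^2+1)\cdots(d^2+k-1)}.
\label{eq:zeta}
\end{equation}
Here $Z_k\equiv\sum_{\pi\in S_k}d^{\operatorname{cyc}(\pi)}\pi$, where $\pi$ permutes tensor factors and $\operatorname{cyc}(\pi)$ counts its cycles. The second equality follows by taking a partial trace of the normalized projection onto the symmetric subspace. For each $k\geq0$, let $\varphi_k$ be any purification of $\zeta_k$, with purifying system $P_k$. We call the systems $A_1,\ldots,A_k$ ports.

We use $\varphi_k$ for probabilistic port-based teleportation \cite{IH08}. The success probabilities that appear below are the known optimal ones for one port \cite{SSMH17} and for several ports at once \cite{MSK21}. Reuse of the resource state was proposed in \cite{SHO13}; see also \cite{KGB25,Reuse27}. We need the exact state that remains after a success, so we give a short direct derivation.

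Let $|\Gamma\rangle=\sum_{a=1}^d|a\rangle|a\rangle$, and let $\Gamma_j$ be the operator $|\Gamma\rangle\langle\Gamma|$ on $A'A_j$. A superscript $(j)$ indicates an operator on all ports except the $j$th.

\begin{lemma}
\label{lem:ports}
For every $k\geq1$,
\begin{equation}
\sum_{j=1}^k\Gamma_j\otimes\zeta_{k-1}^{(j)}\leq(k+d^2-1)\,I_{A'}\otimes\zeta_k.
\end{equation}
\end{lemma}

\begin{proof}
Write $Z^{(j)}=Z_{k-1}^{(j)}$ and $\Theta=\sum_j\Gamma_jZ^{(j)}$. By \eqref{eq:zeta}, the claim is that $\Theta\leq Z_k$.

Let $F_{ij}$ swap ports $i\neq j$. Then
\begin{equation}
\Gamma_j^2=d\,\Gamma_j,\quad\Gamma_i\Gamma_j=F_{ij}\Gamma_j,\quad Z^{(i)}F_{ij}=F_{ij}Z^{(j)}.
\end{equation}
A permutation either fixes $j$ or arises uniquely by inserting $j$ into a cycle of a permutation of the other ports. Hence $Z_k=(d+\sum_{i\neq j}F_{ij})Z^{(j)}$ for each $j$. It follows that
\begin{align}
\Theta^2&=\sum_{i,j}Z^{(i)}\Gamma_i\Gamma_jZ^{(j)}\nonumber\\
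&=\sum_j\Big(d+\sum_{i\neq j}F_{ij}\Big)Z^{(j)}\,\Gamma_jZ^{(j)}=Z_k\Theta.
\end{align}
Thus $Z_k\Theta$ is Hermitian, so that $Z_k$ and $\Theta$ commute. On a common eigenvector, the eigenvalue of $\Theta$ is either zero or equal to that of $Z_k$. Since $Z_k\geq0$, the claim follows.
\end{proof}

\begin{proposition}
\label{prop:sequential}
Let $\cN_{A\to LB}$ be a channel with $d=|A|$, where $L$ may be trivial. Let $n\leq m$ and $\lambda\in(0,1]$. Suppose that LOCC and a maximally entangled state of Schmidt rank $M$ can prepare a state within trace distance $\delta$ of
\begin{equation}
\lambda\,\cN^{\otimes m}(\varphi_m)+(1-\lambda)\,\theta,
\label{eq:stock}
\end{equation}
where $\theta$ is any state, Alice holds $P_mL^m$, and Bob holds $B^m$. Then there is an $(n,M,\varepsilon)$ sequential code for $\cN$ with
\begin{equation}
\varepsilon\leq1-\lambda\,(1-n/m)^{d^2-1}+\delta.
\end{equation}
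\end{proposition}

\begin{proof}
Put $c_k=(k+d^2-1)^{-1}$ and consider the vectors
\begin{align}
|u\rangle&=|\Gamma\rangle_{A'A}|\varphi_k\rangle,\\
|w\rangle&=\sqrt{c_k}\sum_{j=1}^k|j\rangle|\Gamma\rangle_{A'A_j}|\varphi_{k-1}\rangle^{(j)}.
\end{align}
By Lemma~\ref{lem:ports}, the marginal of $w$ on $A'A_1\cdots A_k$ is at most that of $u$. Hence some contraction acting only on $AP_k$ maps $u$ to $w$. Its components $T_j:AP_k\to P_{k-1}$ satisfy $\sum_jT_j^\dagger T_j\leq I$ and
\begin{equation}
T_j|\psi\rangle_A|\varphi_k\rangle=\sqrt{c_k}\,|\psi\rangle_{A_j}|\varphi_{k-1}\rangle^{(j)}
\label{eq:recycle}
\end{equation}
for every $\psi$. Complete them to an instrument by adding a failure outcome.

Suppose that Alice and Bob share $\cN^{\otimes k}(\varphi_k)$ when an input $A$ arrives. Alice applies the instrument to $AP_k$. On outcome $j$, she announces $j$ and they return $L_jB_j$. After a failure, they return fixed states from then on.

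The instrument commutes with the channels that were applied to the ports. By \eqref{eq:recycle}, success therefore has probability $kc_k$, whatever the input. Given success, the input has undergone exactly $\cN$, and the unused systems are in the state $\cN^{\otimes(k-1)}(\varphi_{k-1})$, in product with everything the discriminator holds.

Start from $k=m$. By induction, all $n$ rounds succeed with probability
\begin{equation}
t=\prod_{k=m-n+1}^{m}kc_k=\prod_{l=1}^{d^2-1}\frac{m-n+l}{m+l}\geq\Big(1-\frac nm\Big)^{d^2-1},
\end{equation}
and in that event every adaptive discriminator holds exactly its ideal final state.

If the procedure is run on \eqref{eq:stock} instead, then by linearity the final state is a mixture in which the ideal state has weight at least $\lambda t$. Running it on the state actually prepared adds at most $\delta$ to the error. The preparation is included in the first LOCC channel of the code.
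\end{proof}

\subsection{The threshold}

Each input $\rho^{\otimes m}$ in \eqref{eq:zeta} can be handled at any rate above $E_*(\cN)$, but the way to do so depends on $\rho$. Alice can find out which way to use by measuring $P_m$. This disturbs $\varphi_m$. However, a measurement with a bounded number of outcomes suffices, and it reduces $\lambda$ by only a constant factor.

\begin{theorem}
\label{thm:threshold}
Let $\cN_{A\to B}$ be a finite-dimensional channel.
\begin{enumerate}
\item If $R<E_*(\cN)$, then $\varepsilon_n^{(p)}(R)$ and $\varepsilon_n(R)$ tend to one exponentially fast.
\item If $R>E_*(\cN)$, then
\begin{equation}
\limsup_{n\to\infty}\varepsilon_n^{(p)}(R)\leq\limsup_{n\to\infty}\varepsilon_n(R)<1.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, choose $\psi$ with $R<E_C(\cN(\psi))$. Running a parallel code on $\psi^{\otimes n}$ is an LOCC preparation of $\cN(\psi)^{\otimes n}$ with no larger error. The strong converse for states then gives the claim.

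For the second part, fix $R'$ with $E_*(\cN)<R'<R$. We first cover the set of input states by finitely many cells.

Let $\rho$ be an input state with purification $\psi$. Since $E_C(\cN(\psi))<R'$, some power $\cN(\psi)^{\otimes k}$ has a finite pure-state decomposition with average entanglement below $kR'$. This decomposition is induced by a rank-one measurement of the environment \cite{HJW93}, and hence by a Kraus representation $\{K_x\}$ of $\cN^{\otimes k}$. For each $x$, choose a full-rank state $\tau_x$ on $B^k$, close to the normalization of $K_x\rho^{\otimes k}K_x^\dagger$ whenever this operator is nonzero. If the choice is close enough, then the inequality
\begin{equation}
-\sum_x\Tr\{K_x\tilde\rho^{\otimes k}K_x^\dagger\log\tau_x\}<kR'
\label{eq:cell}
\end{equation}
holds at $\tilde\rho=\rho$. By continuity, it holds on a neighborhood of $\rho$.

By compactness, the input states can be partitioned into Borel sets $\Omega_1,\ldots,\Omega_c$, each with its own family $\{K_x,\tau_x\}$ that satisfies \eqref{eq:cell} throughout the set. After taking tensor powers, all families have the same block length $k$. Neither $c$ nor $k$ depends on $n$.

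Let $m$ be the largest multiple of $k$ with $mR'\leq nR$, so that $n/m\to R'/R<1$. Choose the purification
\begin{equation}
|\varphi_m\rangle=\sum_{b=1}^c|b\rangle|\varphi_{m,b}\rangle,
\end{equation}
where $\varphi_{m,b}$ purifies $\int_{\Omega_b}\rho^{\otimes m}d\rho$. Alice prepares $\varphi_m$ locally and measures $b$. To each block of $k$ ports she applies the instrument $\{K_x\}$ belonging to $\Omega_b$, obtaining outcomes $x_1,\ldots,x_{m/k}$. Let $\Pi$ project onto the eigenvectors of $\bigotimes_i\tau_{x_i}$ with eigenvalue at least $2^{-mR'}$. Its rank is at most $2^{mR'}\leq2^{nR}$.

Consider the input $\rho^{\otimes m}$ with $\rho\in\Omega_b$, and measure the $i$th output block in an eigenbasis of $\tau_{x_i}$. Minus the logarithm of the resulting eigenvalue of $\bigotimes_i\tau_{x_i}$ is a sum of $m/k$ bounded i.i.d.\ variables. Their mean is the left side of \eqref{eq:cell} at $\tilde\rho=\rho$. By the law of large numbers, the test $\Pi$ fails with probability tending to zero. By dominated convergence, the same holds after integration over $\rho$.

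Lemma~\ref{lem:compress} now lets Alice send $B^m$ to Bob with vanishing error. Up to that error, they share $\cN^{\otimes m}(\varphi_m)$ with the register $b$ dephased. Dephasing a $c$-dimensional register is a uniform mixture of $c$ unitaries, one of which is the identity. Thus the state has the form \eqref{eq:stock} with $\lambda=1/c$. Proposition~\ref{prop:sequential} gives
\begin{equation}
\limsup_{n\to\infty}\varepsilon_n(R)\leq1-\frac1c\Big(1-\frac{R'}{R}\Big)^{d^2-1}<1,
\end{equation}
which completes the proof.
\end{proof}

\begin{corollary}
\label{cor:iff}
The parallel or sequential entanglement cost of a finite-dimensional channel $\cN$ has the strong converse property if and only if it equals $E_*(\cN)$.
\end{corollary}

In particular, both strong converses hold for finite-dimensional resource-seizable channels. Their cost equals that of a state obtainable by LOCC from one use of the channel \cite[Theorem~1 and Appendix~A]{Wil18}, and so it is at most $E_*(\cN)$.

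Theorem~\ref{thm:threshold} also shows that the lower bound $E_*$ cannot be improved by entangling the inputs to several uses.

\begin{corollary}
\label{cor:additive}
For every finite-dimensional channel and every $k\geq1$, we have $E_*(\cN^{\otimes k})=kE_*(\cN)$.
\end{corollary}

\begin{proof}
Tensor-power inputs give $E_*(\cN^{\otimes k})\geq kE_*(\cN)$. Conversely, let $R>E_*(\cN)$. Parallel codes for $kn$ uses of $\cN$ at rate $R$ are parallel codes for $n$ uses of $\cN^{\otimes k}$ at rate $kR$. By the second part of Theorem~\ref{thm:threshold}, their error can be kept away from one. The first part then gives $kR\geq E_*(\cN^{\otimes k})$.
\end{proof}

\section{Channels without a strong converse}
\label{sec:example}

We now build channels for which the measurement in the preceding proof is essential.

The channel has a control qubit with values $s=1,2$, about which its environment learns nothing. One part of the channel can be made free for either value of $s$, but not for both at once. A simulator that knows the majority value among $n$ inputs pays for this part only on the minority inputs. A second part, built from \eqref{eq:NA}, becomes cheaper when both values occur, and this saving covers the payment. However, the discriminator can superpose the two constant strings. Then there is no saving, and learning the majority would destroy the superposition.

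The ingredients have precedents. Superpositions of different tensor-power inputs obstruct simulation with ebits in the quantum reverse Shannon theorem \cite{BDHSW14}. Smith and Yard turned non-additivity into non-convexity for the quantum capacity \cite{SY08}. Conjugate bases were used to lock entanglement measures in \cite{HHHO05}.

\subsection{A consequence of non-additivity}

Let $\alpha_{U_1V_1}$ and $\beta_{U_2V_2}$ satisfy \eqref{eq:NA}. To a finite pure-state decomposition of $(\alpha\otimes\beta)^{\otimes k}$ with label $X$, assign the triple
\begin{multline}
(h_1,h_2,h_{12})\\
=\tfrac1k\big(H(V_1^k|X),\,H(V_2^k|X),\,H(V_1^kV_2^k|X)\big).
\end{multline}
Let $\mathcal{K}$ be the closure of the set of these triples, over all $k$. It is compact. For $\eta\in(0,1)$, define
\begin{equation}
v\equiv\min_{\mathcal{K}}\Big[(1-\eta)h_{12}+\frac\eta2(h_1+h_2)\Big].
\label{eq:v}
\end{equation}

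\begin{lemma}
\label{lem:choice}
The states $\alpha,\beta$ and the number $\eta$ can be chosen so that \eqref{eq:v} has a minimizer of the form $(h,h,h_{12})$ with $g\equiv2h-h_{12}>0$.
\end{lemma}

\begin{proof}
The entanglement of formation is convex and bounded by the marginal entropy. Hence every point of $\mathcal{K}$ has $h_1\geq E_C(\alpha)$ and $h_2\geq E_C(\beta)$. Some point has $h_{12}=E_C(\alpha\otimes\beta)$. Comparing with that point shows that a minimizer obeys
\begin{equation}
h_{12}\leq E_C(\alpha\otimes\beta)+\frac{\eta}{1-\eta}\log|V_1V_2|.
\end{equation}
By \eqref{eq:NA}, we can fix $\eta$ so small that $h_1+h_2-h_{12}>0$.

Suppose that $t=h_2-h_1\geq0$; the other case is symmetric. Replace $\alpha$ by its tensor product with a pure state of entanglement $t$. That pure state factors out of every decomposition, so $\mathcal{K}$ is translated by $(t,0,t)$. The translated minimizer has $h_1=h_2$ and the same value of $h_1+h_2-h_{12}$.
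\end{proof}

Fix such a choice, so that $v=h_{12}+\eta(h-h_{12})$, and set
\begin{equation}
\kappa\equiv\eta^2g/20.
\end{equation}
By the definition of $\mathcal{K}$, there is an $r$ and a decomposition $\{p_x,\xi_x\}$ of $(\alpha\otimes\beta)^{\otimes r}$ whose triple is within $\kappa$ of $(h,h,h_{12})$ in each coordinate. Taking tensor powers gives infinitely many such $r$. Fix one with $\kappa r\geq4$, and put
\begin{equation}
\ell\equiv\lfloor\eta^2gr/2\rfloor,\qquad R_r\equiv r(v+\kappa)+3.
\end{equation}
Since $\ell\geq10\kappa r-1$, we have
\begin{equation}
rv+\ell/2\geq R_r+3\kappa r.
\label{eq:gap}
\end{equation}

\subsection{The channel}

From now on, $U_s$ and $V_s$ denote $r$ copies of the original systems. Let $C$ consist of $\ell$ qubits, with computational basis $\{|y^{(1)}\rangle\}$ and Hadamard basis $\{|y^{(2)}\rangle\}$. On $G=U_1V_1U_2V_2C$, define
\begin{equation}
\sigma_G\equiv\alpha^{\otimes r}\otimes\beta^{\otimes r}\otimes I_C/2^\ell.
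\end{equation}

We first define an auxiliary channel $\cM_{S\to LB}$, where $S$ is a qubit with basis $|1\rangle,|2\rangle$. The channel appends $\sigma_G$, a qubit $Q$ in the state $\sqrt{1-\eta}\,|0\rangle+\sqrt{\eta}\,|1\rangle$, and blank registers $B=V_1'V_2'C'$ in fixed pure states. It then does the following, coherently controlled on the values $s$ of $S$ and $q$ of $Q$:
\begin{enumerate}
\item It copies $C$ in basis $s$, mapping $|y^{(s)}\rangle_C|0\rangle_{C'}$ to $|y^{(s)}\rangle_C|y\rangle_{C'}$.
\item It delivers $V_s$ to Bob by swapping it with $V_s'$.
\item If $q=0$, it also delivers $V_{3-s}$. If $q=1$, it withholds that system.
\end{enumerate}
Alice's output is $L=SQG$. Thus
\begin{equation}
\cM(\rho)=W(\rho\otimes\sigma)W^\dagger
\end{equation}
for an isometry $W_{SG\to LB}$.

To obtain an ordinary point-to-point channel, let $\cN_r$ have inputs $S$ and $L'\simeq L$. It applies $\cM$ to $S$, performs a generalized Bell measurement on $L'L$, and gives Bob the system $B$ together with the classical outcome. The input and output dimensions of $\cN_r$ are at most $2^{Kr}$, for a constant $K$ independent of $r$.

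Any code for $\cM$ gives a code of the same kind and parameters for $\cN_r$, because Alice can perform the Bell measurement herself. Conversely, a parallel code for $\cN_r$ gives one for $\cM$. Alice feeds half of a maximally entangled state into each $L'$, Bob reports the outcomes, and Alice applies the teleportation corrections.

\subsection{Lower bound at small error}

Let $|\chi_n\rangle=(|1\rangle^{\otimes n}+|2\rangle^{\otimes n})/\sqrt2$.

\begin{proposition}
\label{prop:lower}
For every $n$, across the cut $L^n:B^n$,
\begin{equation}
E_F\big(\cM^{\otimes n}(\chi_n)\big)\geq n\,(rv+\ell/2).
\end{equation}
\end{proposition}

\begin{proof}
The state $\cM^{\otimes n}(\chi_n)$ is an isometric image of $\sigma^{\otimes n}$. Each of its pure-state decompositions is therefore the image of a decomposition of $\sigma^{\otimes n}$. Fix a finite one, with label $X$.

Let $Y_s$ be the result of measuring $C^n$ in basis $s$. Let $J=\{i:q_i=0\}$, a random set that contains each index independently with probability $1-\eta$. For a given $J$, write
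\begin{equation}
D_s\equiv V_s^n\,V_{3-s,J}
\end{equation}
for the systems delivered when all inputs equal $s$. Alice retains $S^nQ^n$, so Bob's marginal is a mixture over $s$ and $J$. She also retains $C^n$, so his copy of it is the classical variable $Y_s$. By concavity of the entropy,
\begin{equation}
H(B^n|X)\geq\tfrac12\,\mathbb{E}_J\big[H(Y_1D_1|X)+H(Y_2D_2|X)\big].
\label{eq:branches}
\end{equation}

The uncertainty relation with quantum side information \cite{BCCRR10}, applied for each value of $X$, gives
\begin{equation}
H(Y_1|X)+H(Y_2|D_2X)\geq n\ell.
\end{equation}
Also, $H(D_2|X)\geq H(D_2|XY_1)$. Writing $X'=XY_1$, we find that
\begin{align}
&H(Y_1D_1|X)+H(Y_2D_2|X)\nonumber\\
&=H(Y_1|X)+H(D_1|X')+H(Y_2|D_2X)+H(D_2|X)\nonumber\\
&\geq n\ell+H(D_1|X')+H(D_2|X').
\label{eq:common}
\end{align}
Given $X'$, the systems $U_1^nV_1^nU_2^nV_2^n$ are in a pure state. Hence $X'$ labels a decomposition of $(\alpha\otimes\beta)^{\otimes rn}$, and this one decomposition now appears in both branches.

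Let $\bar s=3-s$. The chain rule and strong subadditivity give
\begin{equation}
H(V_{\bar s,J}|V_s^nX')\geq\sum_{i\in J}H(V_{\bar s,i}|V_{\bar s,<i}V_s^nX').
\end{equation}
The expectation of the right side is $(1-\eta)H(V_{\bar s}^n|V_s^nX')$. Therefore
\begin{multline}
\mathbb{E}_JH(D_s|X')\\
\geq(1-\eta)H(V_1^nV_2^n|X')+\eta H(V_s^n|X').
\end{multline}
By \eqref{eq:v}, the average of the right side over $s$ is at least $nrv$. Together with \eqref{eq:branches} and \eqref{eq:common}, this proves the claim.
\end{proof}

\subsection{Upper bound at error one half}

Let $\Lambda_1$ project onto the strings $s^n$ in which at least half of the entries equal $1$, and let $\Lambda_2=I-\Lambda_1$. Measuring the majority implements the channel
\begin{equation}
\mathcal{D}(\rho)=\sum_{b=1}^2\Lambda_b\rho\Lambda_b=\tfrac12\rho+\tfrac12\Lambda\rho\Lambda,
\label{eq:majority}
\end{equation}
where $\Lambda=\Lambda_1-\Lambda_2$ is unitary.

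\begin{proposition}
\label{prop:upper}
LOCC and a maximally entangled state of Schmidt rank at most $2^{nR_r}$ can implement $\cM^{\otimes n}\circ\mathcal{D}$ with diamond-norm error tending to zero as $n\to\infty$.
\end{proposition}

\begin{proof}
Alice measures the majority and obtains $b$. She then samples a uniformly random permutation $\pi$ of the $n$ uses, independent labels $x_1,\ldots,x_n$ with distribution $p_x$, and independent uniform strings $y_1,\ldots,y_n$. For each $i$, she prepares
\begin{itemize}
\item the state $\xi_{x_i}$ on $U_1V_1$ of use $i$ and $U_2V_2$ of use $\pi(i)$;
\item the state $|y_i^{(b)}\rangle$ on $C$ of use $i$.
\end{itemize}
Let $z=(b,\pi,x^n,y^n)$, and let $\xi_z$ be the resulting pure state of $G^n$. For each $b$, its average is $\sigma^{\otimes n}$. Alice applies $W^{\otimes n}$ in her own laboratory, which implements $\cM^{\otimes n}\circ\mathcal{D}$ exactly. It remains to move $B^n$ to Bob.

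Let $\tau_{z,s^n,q^n}$ be the state of $B^n$ obtained from $\xi_z$ when the controls have the values $s^n,q^n$. Take its eigenvectors with eigenvalue at least $2^{-n(R_r-2)}$. Let $\Pi_z$ project onto the span of these vectors over all $4^n$ control values. The rank of $\Pi_z$ is at most $2^{nR_r}$.

The controls remain in $L^n$. Hence, for every input, the marginal on $B^n$ given $z$ is a mixture of the states $\tau_{z,s^n,q^n}$. In this mixture, $s^n$ has majority $b$ and a distribution that depends on $z$ only through $b$. The $q_i$ are independent and equal to $1$ with probability $\eta$. By Lemma~\ref{lem:compress}, it suffices to show that the test $\Pi_z$ fails with probability tending to zero, uniformly over strings $s^n$ with majority $b$.

Fix such a string, and let $p\leq1/2$ be its fraction of minority entries. Sample $\pi,x^n,y^n,q^n$, and then sample an eigenvector of $\tau_{z,s^n,q^n}$ with probability equal to its eigenvalue $\mu$. The failure probability is at most
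\begin{equation}
\Pr\{-\log\mu>n(R_r-2)\}.
\label{eq:tail}
\end{equation}

The state $\tau_{z,s^n,q^n}$ is a tensor product over the $n$ copies $C'$ and the $n$ pairs $(i,\pi(i))$. A copy $C'$ is pure at a majority position and maximally mixed at a minority position. These copies contribute exactly $np\ell$ to $-\log\mu$.

Let $u_i$ and $w_i$ be the indicators that $V_1$ and $V_2$, respectively, are withheld in use $i$. Given $\pi$ and $q^n$, the contributions of the pairs are independent and bounded uniformly in $n$. The mean contribution of a pair is the entropy of its delivered systems, conditioned on $x_i$. It is at most $r(h_{12}+\kappa)$ if both systems are delivered, at most $r(h+\kappa)$ if one is, and zero if neither is. In all cases it is at most
\begin{equation}
r\big[\kappa+h_{12}+(u_i+w_{\pi(i)})(h-h_{12})-u_iw_{\pi(i)}\,g\big].
\label{eq:pair}
\end{equation}

The sums $\sum_iu_i$ and $\sum_iw_i$ are binomial, with means $n\eta p$ and $n\eta(1-p)$ in some order. Given $q^n$, the sum $\sum_iu_iw_{\pi(i)}$ is hypergeometric with mean $(\sum_iu_i)(\sum_iw_i)/n$. Each of these three variances is at most $n$. Sum \eqref{eq:pair} over $i$ and apply Chebyshev's inequality. With probability tending to one, uniformly in $s^n$,
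\begin{equation}
-\tfrac1n\log\mu\leq r(v+\kappa)-r\eta^2g\,p(1-p)+p\ell+1.
\end{equation}
Since $\ell\leq r\eta^2g/2$ and $1-p\geq1/2$, the saving $r\eta^2gp(1-p)$ is at least $p\ell$. The right side is thus at most $r(v+\kappa)+1=R_r-2$, and so \eqref{eq:tail} tends to zero uniformly.
\end{proof}

\subsection{Failure of the strong converse}

\begin{theorem}
\label{thm:failure}
There are constants $\kappa,K>0$ and $0<\varepsilon_0<\varepsilon_1<1$ with the following property. For infinitely many integers $r$, there are a channel $\cN_r$, with input and output dimensions at most $2^{Kr}$, and a rate $R_r$ such that
\begin{align}
E_*(\cN_r)&\leq R_r,\\
E_C(\cN_r)\geq E_C^{(p)}(\cN_r)&\geq R_r+3\kappa r.
\end{align}
Moreover, for every $R\in[R_r+\kappa r,\,R_r+2\kappa r]$,
\begin{align}
\varepsilon_0&\leq\liminf_{n}\varepsilon_n^{(p)}(R)\leq\limsup_{n}\varepsilon_n^{(p)}(R)\leq\tfrac12,\\
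\varepsilon_0&\leq\liminf_{n}\varepsilon_n(R)\leq\limsup_{n}\varepsilon_n(R)\leq\varepsilon_1.
\end{align}
In particular, neither the parallel nor the sequential entanglement cost of $\cN_r$ has the strong converse property.
\end{theorem}

\begin{proof}
Take the channels constructed above from \eqref{eq:NA}.

Consider an $(n,M,\varepsilon)$ parallel code for $\cN_r$. It gives an LOCC preparation of a state within trace distance $\varepsilon$ of $\cM^{\otimes n}(\chi_n)$, and this state has entanglement of formation at most $\log M$. The continuity bound of \cite[Corollary~4]{Win16} shows that the two entanglements of formation differ by at most $n\sqrt{2\varepsilon}\log|B|+2$. Proposition~\ref{prop:lower} and \eqref{eq:gap} then give
\begin{equation}
\tfrac1n\log M\geq R_r+3\kappa r-\sqrt{2\varepsilon}\,Kr-\tfrac2n.
\end{equation}
This proves the lower bound on both costs. It also proves the lower bound on both errors, with $\varepsilon_0=\kappa^2/(2K^2)$.

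By \eqref{eq:majority}, the channel $\cM^{\otimes n}\circ\mathcal{D}$ is an equal mixture of $\cM^{\otimes n}$ and another channel. Proposition~\ref{prop:upper} therefore gives $\limsup_n\varepsilon_n^{(p)}(R)\leq1/2$ for all $R\geq R_r$. By the first part of Theorem~\ref{thm:threshold}, it follows that $E_*(\cN_r)\leq R_r$.

For the sequential upper bound, let $R\geq R_r+\kappa r$ and $m=\lfloor nR/R_r\rfloor$. Run the protocol of Proposition~\ref{prop:upper} for $m$ uses on the ports of $\varphi_m$, with port dimension $|S|=2$. Up to a vanishing error, this prepares a state of the form \eqref{eq:stock} for the channel $\cM$, with $\lambda=1/2$. Proposition~\ref{prop:sequential} gives a sequential code for $\cM$, and hence for $\cN_r$, with
\begin{equation}
\limsup_n\varepsilon_n(R)\leq1-\frac12\Big(1-\frac{R_r}{R}\Big)^3.
\end{equation}
Since $R_r\leq r(v+2\kappa)$, we may take $\varepsilon_1=1-\frac12\big(\kappa/(v+3\kappa)\big)^3$.
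\end{proof}

Combining Theorem~\ref{thm:failure} with Corollary~\ref{cor:additive} gives, for every $k$ and every input $\psi$ to $k$ parallel uses,
\begin{equation}
\tfrac1kE_C\big(\cN_r^{\otimes k}(\psi)\big)\leq E_C^{(p)}(\cN_r)-3\kappa r.
\end{equation}
Compare this with the formula of \cite{BBCW13},
\begin{equation}
E_C^{(p)}(\cN)=\lim_{k\to\infty}\frac1k\max_\psi E_F\big(\cN^{\otimes k}(\psi)\big).
\end{equation}
Although that formula is already regularized, it becomes false when $E_F$ is replaced by $E_C$.

\section{Conclusion}
\label{sec:concl}

For every finite-dimensional channel, the largest entanglement cost of a single-use output state is the strong converse threshold for LOCC simulation. Adaptive discriminators do not move this threshold. The vanishing-error cost can be larger, by an amount proportional to the number of qubits on which the channel acts. The extra entanglement is needed to preserve coherence between different tensor-power inputs that the environment cannot tell apart. State preparation has no such requirement.

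Several questions remain. We have bounded the optimal error between $E_*$ and the entanglement cost, but we have not determined it. For the channels $\cN_r$, is the limiting parallel error exactly one half on an interval of rates? Is there a channel whose cost exceeds $E_*$ at every fixed error below one?

Our examples are only as explicit as the states in \eqref{eq:NA}, and the constant $\kappa$ may be small. It would be useful to have a low-dimensional example, and to know whether the ratio $E_C^{(p)}(\cN)/E_*(\cN)$ can be arbitrarily large.

Finally, the proof of Theorem~\ref{thm:threshold} uses the finite input dimension, both in the covering argument and in the success probability of teleportation. An extension to energy-constrained bosonic channels would need substitutes for both steps.

\begin{thebibliography}{99}
\bibitem{BDSW96} C.~H. Bennett, D.~P. DiVincenzo, J.~A. Smolin, and W.~K. Wootters, Phys. Rev. A \textbf{54}, 3824 (1996).
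\bibitem{HHT01} P.~M. Hayden, M. Horodecki, and B.~M. Terhal, J. Phys. A \textbf{34}, 6891 (2001).
\bibitem{SC1} \textit{Correlations do not decrease entanglement cost}, arXiv:2612.27106 (2026).
\bibitem{SC2} \textit{A marginal bound on entanglement cost and classical capacity}, arXiv:2612.24962 (2026).
\bibitem{SC3} \textit{All about entanglement cost}, arXiv:2612.27193 (2026).
\bibitem{BBCW13} M. Berta, F.~G.~S.~L. Brand\~ao, M. Christandl, and S. Wehner, IEEE Trans. Inf. Theory \textbf{59}, 6779 (2013).
\bibitem{Wil18} M.~M. Wilde, \textit{Entanglement cost and quantum channel simulation}, Phys. Rev. A \textbf{98}, 042338 (2018), arXiv:1807.11939.
\bibitem{GW07} G. Gutoski and J. Watrous, in \textit{Proc. 39th ACM Symposium on Theory of Computing} (2007), p.~565.
\bibitem{CDP08} G. Chiribella, G.~M. D'Ariano, and P. Perinotti, Phys. Rev. Lett. \textbf{101}, 180501 (2008).
\bibitem{Fang26} K. Fang, \textit{Entanglement cost of simulating qubit channels}, arXiv:2612.03467 (2026).
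\bibitem{QQ26} \textit{Entanglement cost of all qubit-qudit states}, arXiv:2612.26557 (2026).
\bibitem{CKR09} M. Christandl, R. K\"onig, and R. Renner, Phys. Rev. Lett. \textbf{102}, 020504 (2009).
\bibitem{NA26} \textit{The cost of independence in quantum state preparation and channel simulation}, arXiv:2612.29274 (2026).
\bibitem{Win99} A. Winter, IEEE Trans. Inf. Theory \textbf{45}, 2481 (1999).
\bibitem{IH08} S. Ishizaka and T. Hiroshima, Phys. Rev. Lett. \textbf{101}, 240501 (2008); Phys. Rev. A \textbf{79}, 042306 (2009).
\bibitem{SSMH17} M. Studzi\'nski, S. Strelchuk, M. Mozrzymas, and M. Horodecki, Sci. Rep. \textbf{7}, 10871 (2017).
\bibitem{MSK21} M. Mozrzymas, M. Studzi\'nski, and P. Kopszak, Quantum \textbf{5}, 477 (2021).
\bibitem{SHO13} S. Strelchuk, M. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{110}, 010505 (2013).
\bibitem{KGB25} P. Kopszak \textit{et al.}, \textit{Entanglement recycling in two-step port-based teleportation}, preprint (2025).
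\bibitem{Reuse27} \textit{Exact state exclusion and entanglement reuse in port-based teleportation}, arXiv:2612.48981.
\bibitem{HJW93} L.~P. Hughston, R. Jozsa, and W.~K. Wootters, Phys. Lett. A \textbf{183}, 14 (1993).
\bibitem{BDHSW14} C.~H. Bennett, I. Devetak, A.~W. Harrow, P.~W. Shor, and A. Winter, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).
\bibitem{SY08} G. Smith and J. Yard, Science \textbf{321}, 1812 (2008).
\bibitem{HHHO05} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{94}, 200501 (2005).
\bibitem{BCCRR10} M. Berta, M. Christandl, R. Colbeck, J.~M. Renes, and R. Renner, Nat. Phys. \textbf{6}, 659 (2010).
\bibitem{Win16} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\end{thebibliography}

\end{document}
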